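\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\vcd}{\mathrm{VCD}}
\newcommand{\rtd}{\mathrm{RTD}}
\newcommand{\td}{\mathrm{TD}}
\newcommand{\tdmin}{\mathrm{TD}_{\min}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of the Quadratic Bound for Recursive Teaching Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the recursive teaching dimension (RTD) of finite concept classes of VC dimension $d$. \citet{SZ2015} asked whether it is always $O(d)$. \citet{HWLW2017} proved the bound $39.3752d^2-3.6330d$ by deriving and solving a recurrence for a two-parameter extremal function.

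We give a shorter proof, which yields the slightly stronger bound $36d^2-9d$. Build a teaching set greedily, draw one random point from each round, and label the drawn points by coin tosses. If there are many rounds, these labels fit some concept more often than the Sauer--Shelah lemma allows. That lemma is the only result the proof quotes. We also explain why the argument cannot give a linear bound.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The number of examples a learner needs depends on how the examples are chosen. When they are drawn at random, as in PAC learning, it is governed by the VC dimension (VCD) of the concept class \citep{VC1971,BEHW1989}. When a teacher picks them so as to rule out every concept but the target, it is governed by the teaching dimension \citep{GK1995,SM1991}.

The teaching dimension can be arbitrarily large even for classes of VC dimension one. The recursive teaching model of \citet{ZLHZ2011} lets teacher and learner cooperate. The concepts that are easiest to teach are set aside first, and later concepts need only be distinguished from those that remain. The largest number of examples used along the way is the recursive teaching dimension (RTD).

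RTD is closely tied to VCD. The two coincide for finite maximum classes, and RTD is at most VCD for intersection-closed classes \citep{DFSZ2014}, while their ratio can reach $5/3$ in other classes \citep{CCT2016}. \citet{SZ2015} asked whether $\rtd(\calC)=O(d)$ for every finite class $\calC$ of VC dimension $d$.

\citet{K1999} had settled the case $d=1$. For general $d$, \citet{MSWY2015} obtained $O(d2^d\log\log|\calC|)$, and \citet{CCT2016} improved this to $O(d2^d)$. The first polynomial bound, and still the best order we know of, is the theorem of \citet{HWLW2017}:
\[
\rtd(\calC)\le 39.3752d^2-3.6330d.
\]
Their proof studies the largest best-case teaching dimension $f(x,y)$ of a class with at most $y$ patterns on any $x$ points. A pigeonhole argument bounds $f(x+1,z)$ in terms of $f(x,y)$. This recurrence is solved along $y=\lfloor\alpha^x\rfloor$, a threshold for $x/d$ is obtained from a transcendental inequality, and $\alpha$ is optimized numerically.

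Here we prove $\rtd(\calC)\le 36d^2-9d$ by a single random experiment. We keep two ideas from the earlier proofs. One is to pass greedily to a smallest nonempty restriction of the class and to exploit its minimality by exchanging examples; this goes back to \citet{K1999} and was developed by \citet{MSWY2015}, \citet{CCT2016} and \citet{HWLW2017}. The other, due to \citet{HWLW2017}, is to apply the Sauer--Shelah lemma on $O(d)$ points. Our contribution is a direct link between the two. Instead of bounding the projections of every intermediate class, we follow one random sample backwards through the greedy rounds. This replaces the extremal function, the pigeonhole argument, the recurrence and its solution. The constants can be checked by hand: they come down to $49>48$.

The proof also shows that the greedy algorithm with $9d$ examples per round needs fewer than $4d$ rounds. This makes explicit a remark of \citet{CPZ2025}, who noted that the argument of \citet{HWLW2017} can be adapted to a fixed number $O(d)$ of examples per round.

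Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:main} contains the proof, and Section~\ref{sec:discussion} describes the limits of the method.

\section{Preliminaries}
\label{sec:prelim}

A concept class is a nonempty set $\calC\subseteq\{0,1\}^n$, whose members we view as functions on $[n]=\{1,\dots,n\}$. For $A\subseteq[n]$, let $\calC|_A=\{c|_A:c\in\calC\}$ be the set of patterns on $A$. The VC dimension $\vcd(\calC)$ is the largest $|A|$ for which $\calC|_A=\{0,1\}^A$.

A set $A\subseteq[n]$ is a teaching set for $c\in\calC$ if no other member of $\calC$ agrees with $c$ on $A$. We write $\td(c;\calC)$ for the least size of such a set.

\begin{definition}[Best-Case Teaching Dimension]
$\tdmin(\calC)=\min_{c\in\calC}\td(c;\calC)$.
\end{definition}

\begin{definition}[Recursive Teaching Dimension \citep{ZLHZ2011}]
Start with $\calD=\calC$. While $\calD$ is nonempty, delete from it all $c$ with $\td(c;\calD)=\tdmin(\calD)$. The largest value of $\tdmin(\calD)$ that occurs is $\rtd(\calC)$.
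\end{definition}

\begin{theorem}[Sauer--Shelah Lemma \citep{Sauer1972,Shelah1972}]
\label{thm:sauer}
If $\vcd(\calC)\le d$ and $A\subseteq[n]$ has at most $m$ elements, then
$\bigl|\calC|_A\bigr|\le\sum_{i=0}^d\binom mi$.
\end{theorem}

An \emph{example} is a pair $(x,b)\in[n]\times\{0,1\}$, and a concept $c$ satisfies it if $c(x)=b$. A \emph{sample} is a finite list of examples. Repetitions are allowed, and entries are always counted by position. For a class $\calD$ and a sample $T$, let $\calD[T]$ be the set of concepts in $\calD$ that satisfy every entry of $T$. We say that $T$ \emph{forces} an example in $\calD$ if all concepts in $\calD[T]$ satisfy it.

\begin{definition}[Greedy Sample]
A sample $S$ is greedy for $\calD$ if $\calD[S]$ is nonempty and, subject to this, has the smallest size among all samples of the same length.
\end{definition}

Since repetitions are allowed, greedy samples of every length exist whenever $n\ge1$.

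\section{Main Results}
\label{sec:main}

We prove the following theorem. Its explicit form is Theorem~\ref{thm:explicit}.

\begin{theorem}[\citealp{HWLW2017}]
\label{thm:main}
Every concept class $\calC\subseteq\{0,1\}^n$ of VC dimension $d$ has $\rtd(\calC)=O(d^2)$.
\end{theorem}

The idea is as follows. Restrict the class repeatedly by greedy samples of length $k$, and suppose that two concepts survive for a long time. Go through the rounds from last to first, each time taking a random point of that round and giving it a random label. When $j$ examples have been collected, they force fewer than $j$ of the $k$ entries in the next round visited. So the new example makes the collection inconsistent with probability at most $j/(2k)$. For $k$ a large multiple of $d$, this loss is too slow to be compatible with the Sauer--Shelah lemma.

We start with the exchange step, which also underlies the earlier proofs.

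\begin{lemma}
\label{lem:exchange}
Let $S$ be greedy for $\calD$, and let $T$ be a sample of length $j$ that is satisfied by some but not all concepts in $\calD[S]$. Then $T$ forces fewer than $j$ entries of $S$ in $\calD$.
\end{lemma}

\begin{proof}
Otherwise, overwrite $j$ forced entries of $S$ with the entries of $T$. The new sample $S'$ has the same length as $S$ and still forces the overwritten entries. Hence $\calD[S']=\calD[S]\cap\calD[T]$, which is a nonempty proper subset of $\calD[S]$. This is impossible because $S$ is greedy.
\end{proof}

The next lemma carries out the random experiment.

\begin{lemma}
\label{lem:patterns}
Let $1\le m\le k$ be integers. If $\tdmin(\calC)>k(m-1)$, then some $A\subseteq[n]$ with $|A|\le m$ satisfies
\[
2^{-m}\,\bigl|\calC|_A\bigr|\ \ge\ \prod_{j=1}^{m-1}\Bigl(1-\frac{j}{2k}\Bigr).
\]
\end{lemma}

\begin{proof}
Put $\calC_0=\calC$. For $i=1,\dots,m-1$, let $S_i$ be a greedy sample of length $k$ for $\calC_{i-1}$, and put $\calC_i=\calC_{i-1}[S_i]$. These samples involve at most $k(m-1)$ points, too few for a teaching set. So $\calC_{m-1}$ contains two concepts, which differ at some point $x_m$.

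For each $i<m$, draw a uniformly random entry $(x_i,a_i)$ of $S_i$. Let $b_1,\dots,b_m$ be uniformly random bits, with all choices independent. For $0\le i<m$, let
\[
T_i=\bigl((x_{i+1},b_{i+1}),\dots,(x_m,b_m)\bigr),
\]
and let $E_i$ be the event that $\calC_i[T_i]\neq\emptyset$. Every $\calC_i$ contains concepts with both labels at $x_m$. Therefore $\Pr[E_{m-1}]=1$, and $\calC_i[T_i]\ne\calC_i$ always.

Fix $1\le i<m$, and condition on a value of $T_i$ for which $E_i$ holds. If $b_i=a_i$, then any concept in $\calC_i[T_i]$ witnesses $E_{i-1}$. If $b_i\ne a_i$ and $T_i$ does not force $(x_i,a_i)$ in $\calC_{i-1}$, then some concept in $\calC_{i-1}[T_i]$ has label $b_i$ at $x_i$, and again $E_{i-1}$ holds. So $E_{i-1}$ can fail only if $b_i\ne a_i$ and the drawn entry is forced. By Lemma~\ref{lem:exchange}, fewer than $m-i$ of the $k$ entries of $S_i$ are forced. Thus
\[
\Pr[E_{i-1}]\ \ge\ \Bigl(1-\frac{m-i}{2k}\Bigr)\Pr[E_i],
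\]
and $\Pr[E_0]$ is at least the product in the statement.

Finally, given the points $x_1,\dots,x_m$, the probability of $E_0$ is exactly $2^{-m}\bigl|\calC|_A\bigr|$ for $A=\{x_1,\dots,x_m\}$, whether or not the points are distinct. For some choice of the points this is at least $\Pr[E_0]$.
\end{proof}

It remains to choose $k$ and $m$.

\begin{theorem}
\label{thm:explicit}
Every concept class $\calC\subseteq\{0,1\}^n$ of VC dimension at most $d$ has
\[
\rtd(\calC)\le 36d^2-9d.
\]
\end{theorem}

\begin{proof}
The hypothesis passes to subclasses, so it suffices to prove the bound for $\tdmin(\calC)$. If $d=0$, then $|\calC|=1$ and $\tdmin(\calC)=0$. Otherwise take $k=9d$ and $m=4d$, and suppose that $\tdmin(\calC)>k(m-1)=36d^2-9d$.

Let $A$ be the set given by Lemma~\ref{lem:patterns}. We have
$(1-\frac{j}{2k})(1-\frac{m-j}{2k})\ge1-\frac{m}{2k}=\frac79$, so pairing $j$ with $m-j$ gives
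\[
2^{-m}\,\bigl|\calC|_A\bigr|\ \ge\ \Bigl(\frac79\Bigr)^{(m-1)/2}\ \ge\ \Bigl(\frac{49}{81}\Bigr)^d.
\]
But Theorem~\ref{thm:sauer} and the binomial theorem give
\[
2^{-m}\,\bigl|\calC|_A\bigr|\ \le\ 2^{-m}\sum_{i=0}^{m}\binom mi3^{d-i}
\ =\ 3^d\Bigl(\frac23\Bigr)^{m}\ =\ \Bigl(\frac{48}{81}\Bigr)^d,
\]
a contradiction.
\end{proof}

\section{Discussion and Conclusion}
\label{sec:discussion}

The bound in Theorem~\ref{thm:explicit} is the product of $9d$ examples per round and $4d-1$ rounds. To answer the question of \citet{SZ2015} along these lines, one would have to save a factor of order $d$. Each of the two factors meets an obstacle.

The rounds cannot be made much shorter. For every $k\ge2$, \citet{CPZ2025} construct classes of VC dimension at most $4k+1$ on which the greedy algorithm with $k$ examples per round returns arbitrarily large teaching sets.

Nor can our argument give far fewer rounds. It uses only that $\calD[S]$ is minimal \emph{under inclusion} among the nonempty restrictions by $k$ examples, and under this weaker rule $d$ full rounds can occur. Split $dk$ points into $d$ blocks of size $k$, and take all concepts with at most one $1$ in each block. This class has VC dimension $d$. In round $i$, label the whole $i$th block $0$. The resulting restriction is minimal under inclusion: if a sample omits a point of that block, then any consistent concept vanishing on the block stays consistent when its label at that point is changed to $1$. This run isolates the all-zero concept only after using all $dk$ points. For $k=9d$, our analysis of the weaker rule is therefore tight up to a factor of $4$.

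A subquadratic bound would thus have to use more about the greedy choice than minimality under inclusion, or choose the examples in another way.

\end{document}
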